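# A Short Proof of the Four-Threshold Theorem for Decentralized Detection with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observers test a binary hypothesis over a finite horizon, using conditionally independent observations. Each sees the other's past decisions, and the one that stops last decides for both. Nayyar and Teneketzis showed that, against any fixed policy of one observer, the other has an optimal policy given by at most four thresholds on its posterior belief. The thresholds depend only on the time and on whether the first observer has stopped. We give a short proof that needs neither a belief recursion nor concavity of value functions. Every way of continuing has a cost that is affine in the belief, so each stopping region is an intersection of intervals. The original statement needs one correction: the two messages may occur in either order along the belief axis. An example shows that this correction is necessary.

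## I. Introduction

In decentralized detection, sensors with different data and limited communication pursue a common objective. Threshold theorems are useful there because they replace a search over decision functions by a search over a few numbers.

For static problems, such theorems go back to Tenney and Sandell [1]. In the sequential problem with one sensor, two thresholds at each time suffice [2], [3]. The same holds for sensors that share a cost but do not communicate [4], [5].

When one sensor can see whether another has stopped, silence carries information and two thresholds may not suffice. Nayyar and Teneketzis obtained four-threshold theorems for one-way communication [6], for two-way communication [7], and later for networks [8]. Our subject is the main result of [7], its Theorem 2, together with the information-state theorem on which it rests.

The proofs known to us, in [7] and [8], have three stages. They derive a recursion for the belief, verify a dynamic program on beliefs, and show by a second induction that concavity survives the belief update. We use one lemma and one induction. The lemma says that the remainder of any policy can be run after any other history, and that its expected cost is affine in the belief at that history. Both the sufficiency of the belief and the shape of the stopping regions follow from this.

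Comparing the affine risks of complete procedures is a classical idea, due in the one-sensor case to Arrow, Blackwell and Girshick [3] and to Wald and Wolfowitz [9]. We also treat the other sensor, with its policy fixed, as a deterministic map of its inputs, as in [8, Appendix A]. Our contribution is the shorter proof obtained by combining these ideas. It assumes no result from these papers.

As printed, Theorem 2 of [7] always places the interval for message 1 to the left of the interval for message 0. This is false for some fixed policies of the other observer. The possible reversal is noted in [6], where it is removed by relabeling both policies, and the statement in [8] imposes no order. We prove the statement of [7] with this one correction and give a condition under which the printed order holds.

Section II states the problem, and Section III establishes the information state. Section IV gives the example, Section V proves the threshold theorem, and Section VI concludes.

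*Notation:* We write $X_{s:t}=(X_s,\dots,X_t)$, which is empty if $s>t$, and $Y^1=Y^1_{1:T}$. Probability and expectation under hypothesis $h$ are $P_h$ and $E_h$. All decision rules are measurable.

## II. Problem Formulation

The model is that of [7]. The hypothesis $H$ equals $h\in\{0,1\}$ with probability $p_h$. Observer $i\in\{1,2\}$ has observations $Y^i_1,\dots,Y^i_T$, where $Y^i_t$ has mass function or density $f^i_t(\cdot\mid h)$ under $P_h$. All $2T$ observations are independent given $H$. We regard them as drawn in advance, although an observer sees only those up to the time it stops.

At time $t$, an active observer chooses

$$U^i_t=\gamma^i_t(Y^i_{1:t},U^1_{1:t-1},U^2_{1:t-1})\in\{0,1,b\}.$$

The blank $b$ means that it continues. Its policy is $\Gamma^i=(\gamma^i_1,\dots,\gamma^i_T)$. It stops at the time $\tau^i$ of its first non-blank decision, and we require $\tau^i\le T$. Afterwards $U^i_t=\emptyset$.

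The final decision $D$ is $U^1_{\tau^1}$ if $\tau^1>\tau^2$, and $U^2_{\tau^2}$ otherwise. Let $\tau^{\min}$ and $\tau^{\max}$ be the smaller and larger stopping times. The total cost is

$$K(\tau^{\min}-1)+k(\tau^{\max}-\tau^{\min})+J(D,H),\tag{1}$$

where $K>k>0$, $J\ge0$ and $J(0,0)=J(1,1)=0$. Thus the step from time $s$ to time $s+1$ costs $K$, $k$ or $0$ according as two, one or no observers remain active.

*Problem P:* Given an arbitrary policy $\Gamma^1$, find a policy $\Gamma^2$ that minimizes the expectation of (1).

While observer 2 is active, its belief is

$$\Pi^2_t=P(H=0\mid Y^2_{1:t},\,U^1_{1:t-1},\,U^2_{1:t-1}=b\cdots b).$$

## III. Information States

Fix $\Gamma^1$, and let $Z_{1:T}$ be the decisions that observer 1 would make if it received only blanks. This sequence is a function of $Y^1$. A message takes one step to arrive, so $U^1_t=Z_t$ for all $t\le\tau^2$. While observer 2 is active, its information is therefore

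$$I_t=(Y^2_{1:t},Z_{1:t-1}),$$

a process that does not depend on $\Gamma^2$.

For a value $x=(y_{1:t},z)$ of $I_t$, set $a(x)=0$ if $z$ contains only blanks and $a(x)=1$ otherwise. Also set

$$w_h(x)=p_h\,P_h(Z_{1:t-1}=z)\prod_{s\le t}f^2_s(y_s\mid h),\qquad \pi(x)=\frac{w_0(x)}{w_0(x)+w_1(x)}.$$

Call $x$ a *history* if the denominator is positive. Almost surely, $I_t$ is a history.

Under $P_h$, the blocks $Y^1$, $Y^2_{1:t}$ and $Y^2_{t+1:T}$ are independent, and $z$ constrains only the first. Bayes' rule therefore gives the following conditional law given $I_t=x$.

> **(B)** $H=0$ with probability $\pi(x)$. Given $H=h$, the block $Y^1$ has law $P_h(\,\cdot\mid Z_{1:t-1}=z)$, while $Y^2_{t+1:T}$ is independent of $Y^1$ and keeps its law under $P_h$.

We write $E^x$ for expectation under this law, which is defined at every history. The event $\{\tau^2\ge t\}$ is determined by $I_t$. On it, $\Pi^2_t=\pi(I_t)$ and $\mathbf 1_{\{\tau^1<t\}}=a(I_t)$.

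**Definition 1.** A *plan* at time $t$ is a rule that chooses $U^2_s$, for $s\ge t$, from the new data $(Y^2_{t+1:s},Z_{t:s-1})$ alone, and stops by time $T$. For a plan $\rho$, let $C^\rho_t$ be the cost when observer 2 sends blanks before $t$ and then follows $\rho$, excluding the steps completed by time $t$.

There are no new data at time $t$ itself, so the first decision of a plan is a constant. There are two plans that stop at once, denoted $0$ and $1$. All others are *waiting plans*.

Substituting a time-$t$ history $x$ into the remaining decision rules of a policy, or of an earlier plan, gives a plan at time $t$. We call it the *continuation at $x$*. Like any plan, it can also be run after histories other than $x$.

**Lemma 1.** Let $M=KT+\max J$. For each plan $\rho$ at time $t$ and each $a\in\{0,1\}$, there is an affine function $\ell^\rho_{t,a}:[0,1]\to[0,M]$ such that

$$E^x[C^\rho_t]=\ell^\rho_{t,a(x)}(\pi(x))$$

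for every history $x$ at time $t$. If $a=1$ or $t=T$, the functions for the two stopping plans are

$$\ell^1_{t,a}(\pi)=J(1,0)\,\pi,\qquad \ell^0_{t,a}(\pi)=J(0,1)\,(1-\pi).\tag{2}$$

*Proof:* See Appendix I. ∎

**Definition 2.** For $\pi\in[0,1]$ and $a\in\{0,1\}$, let

$$G_t(\pi,a)=\inf_{\rho\text{ waiting}}\ell^\rho_{t,a}(\pi),$$

with $G_T=+\infty$, and let

$$V_t(\pi,a)=\inf_\rho \ell^\rho_{t,a}(\pi)=\min\{\ell^0_{t,a}(\pi),\ \ell^1_{t,a}(\pi),\ G_t(\pi,a)\}.\tag{3}$$

The decision $0$, $1$ or $b$ is *minimizing* at $(t,\pi,a)$ if the first, second or third term, respectively, attains this minimum.

All the lines have slopes in $[-M,M]$. Hence $V_t$, and $G_t$ for $t<T$, are continuous in $\pi$. In particular, choosing the first minimizing decision gives a measurable rule.

**Theorem 1.** For fixed $\Gamma^1$, every policy of the form

$$U^2_t=\gamma_t(\Pi^2_t,\mathbf 1_{\{\tau^1<t\}})$$

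that always chooses a minimizing decision is optimal. Moreover, at every history $x$ at a time $t<T$,

$$G_t(\pi(x),a(x))=E^x\big[c_t+V_{t+1}(\pi(I_{t+1}),a(I_{t+1}))\big],\tag{4}$$

where $c_t=K$ if $a(I_{t+1})=0$ and $c_t=k$ otherwise.

*Proof:* See Appendix II. ∎

Equations (3) and (4) form the dynamic program of [7, Theorem 1].

## IV. A Counterexample

This example shows why the order of the messages cannot be prescribed. It is not used in the proofs.

Take $T=2$, $p_0=1/2$, $k=1$, $K=2$ and $J(0,1)=J(1,0)=6$. Let $Y^2_1$ have density $2y$ on $[0,1]$ under $H=0$ and density $2(1-y)$ under $H=1$. Then $\Pi^2_1=Y^2_1$, which is uniformly distributed. Let $Y^2_2\in\{0,1\}$ equal $H$ with probability $3/4$ under either hypothesis.

The observations of observer 1 are independent of $H$ and serve as coin tosses. It sends a blank at time 1. If it receives the message $u$, then at time 2 it announces $1-u$ with probability $3/4$ and $u$ otherwise. If it receives a blank, it announces $0$.

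A waiting plan pays $K=2$ and then announces one of the four functions of $Y^2_2$. Their error probabilities are $\pi$, $1-\pi$, $1/4$ and $3/4$. The three terms in (3) at time 1 are therefore

$$\ell^0_{1,0}(\pi)=\tfrac52+3\pi,\qquad \ell^1_{1,0}(\pi)=\tfrac52+3(1-\pi),\qquad G_1(\pi,0)=2+6\min\{\pi,1-\pi,\tfrac14\}.$$

Except at four points, the minimizing decision is unique:

| $\Pi^2_1$ | $[0,\frac16)$ | $(\frac16,\frac13)$ | $(\frac13,\frac23)$ | $(\frac23,\frac56)$ | $(\frac56,1]$ |
|---|---|---|---|---|---|
| Decision | $b$ | $0$ | $b$ | $1$ | $b$ |

Every optimal response to this $\Gamma^1$ agrees with the table almost surely. It needs all four thresholds, and it cannot have the order $b,1,b,0,b$ printed in [7].

## V. Parametric Characterization of Optimal Policies

**Theorem 2.** In the model of Section II, for every fixed $\Gamma^1$, observer 2 has an optimal policy of the following form.

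(i) At time $T$, for some $\alpha_T\in[0,1]$,

$$U^2_T=\begin{cases}1&\text{if }\Pi^2_T\le\alpha_T,\\ 0&\text{if }\Pi^2_T>\alpha_T.\end{cases}$$

(ii) If $t<T$ and $\tau^1<t$, then for some $0\le\alpha_t(1)\le\beta_t(1)\le1$,

$$U^2_t=\begin{cases}1&\text{if }\Pi^2_t\le\alpha_t(1),\\ b&\text{if }\alpha_t(1)<\Pi^2_t\le\beta_t(1),\\ 0&\text{if }\Pi^2_t>\beta_t(1).\end{cases}$$

(iii) If $t<T$ and $\tau^1\ge t$, then for some $u_t\in\{0,1\}$ and $0\le\alpha_t(0)\le\beta_t(0)\le\delta_t(0)\le\theta_t(0)\le1$,

$$U^2_t=\begin{cases}u_t&\text{if }\alpha_t(0)\le\Pi^2_t\le\beta_t(0),\\ 1-u_t&\text{if }\delta_t(0)\le\Pi^2_t\le\theta_t(0),\\ b&\text{otherwise.}\end{cases}$$

If $\beta_t(0)=\delta_t(0)$, the policy assigns the common point to one of the two messages. The thresholds and the labels $u_t$ are deterministic. One can take $u_t=1$ whenever $\ell^1_{t,0}-\ell^0_{t,0}$ is nondecreasing.

*Proof:* By Theorem 1, it suffices to choose minimizing decisions of the stated form. Fix $t$ and $a$ and omit them from the notation. The message $u$ is minimizing exactly on

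$$S^u=\bigcap_\rho\{\pi\in[0,1]:\ell^u(\pi)\le\ell^\rho(\pi)\}.$$

Each set in this intersection is defined by one affine inequality. Hence $S^u$ is a closed interval, possibly empty. Outside $S^0\cup S^1$, the blank is minimizing. It remains to locate the two intervals.

Suppose that $a=1$ or $t=T$. All the lines are nonnegative, and (2) gives $\ell^1(0)=\ell^0(1)=0$. Thus $S^1=[0,\alpha]$ and $S^0=[\beta',1]$ for some $\alpha,\beta'$. At time $T$, these intervals cover $[0,1]$ and do not depend on $a$, which gives (i). For $t<T$, put $\beta=\max\{\alpha,\beta'\}$. If $\alpha<\beta$, the blank is minimizing on $(\alpha,\beta)$, and by continuity also at $\beta$. This gives (ii).

Now suppose that $a=0$ and $t<T$, and let $d=\ell^1-\ell^0$. Then $d\le0$ on $S^1$ and $d\ge0$ on $S^0$. If $d\equiv0$, the intervals coincide, and we replace $S^0$ by the empty set. If both are still nonempty, $d$ is not constant. Then $S^1$ lies to the left of $S^0$ when $d$ increases and to its right when $d$ decreases, with at most an endpoint in common. Their endpoints are the thresholds in (iii).

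Empty intervals also fit (iii), with $u_t=1$. If just one is empty, put its two thresholds at the appropriate endpoint of the other interval, and let that point keep its message. If both are empty, put all four thresholds at a value that $\pi(I_t)$ takes with probability zero. This changes the policy only on a null event. ∎

*Discussion:* The proof shows where the two extra thresholds come from. A message that is certain to be the final decision costs nothing at one end of $[0,1]$, so its interval contains that end. A message that the other observer may still act on has no such guarantee, so both endpoints of its interval are free.

The argument also applies to observer 1 when $\Gamma^2$ is fixed. The only change occurs at $t=T$, $a=0$, where its decision does not affect the cost. There the second case in Appendix I supplies the affine functions in place of (2), and observer 1 may use the same rule as for $a=1$.

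## VI. Conclusions

Once one observer's policy is fixed, the other faces a stopping problem whose data do not depend on its own policy. Each plan has a cost that is affine in the belief. Backward induction then gives the information state, and intersecting affine inequalities gives the thresholds. For responses to arbitrary fixed policies, four thresholds can be necessary and the order of the messages cannot be prescribed.

## Appendix I. Proof of Lemma 1

We show that $r_h=E^x[C^\rho_t\mid H=h]$ depends on $x$ only through $a(x)$. The lemma then follows from (B), with $\ell^\rho_{t,a}(\pi)=\pi r_0+(1-\pi)r_1$. The bounds hold because $0\le C^\rho_t\le M$.

*Case 1: $a(x)=1$ or $t=T$.* Observer 2 makes the final decision and receives no further message before doing so. Hence

$$C^\rho_t=k(\tau^2-t)+J(U^2_{\tau^2},H)$$

is a function of $(H,Y^2_{t+1:T})$, and this function is determined by $\rho$ alone. By (B), $r_h$ is its mean under $P_h$. Taking $\rho=0$ and $\rho=1$ gives (2).

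*Case 2: $a(x)=0$ and $t<T$.* With $\Gamma^1$ and $\rho$ fixed, all decisions of both observers are functions of $(Y^1,Y^2_{t+1:T})$. This includes the reaction of observer 1 to any message from observer 2. By (B),

$$r_h=E_h[C^\rho_t\mid Z_{1:t-1}=b\cdots b],$$

which does not involve $x$. If the conditioning event is null under $P_h$, then $w_h(x)=0$ at every such history, and we set $r_h=0$. ∎

## Appendix II. Proof of Theorem 1

We first check that conditioning can be iterated at every history $x$ at a time $t<T$. Under (B), the pair $(H,I_{t+1})$ has density proportional to $w_h(x')$ on the extensions $x'$ of $x$. Conditioning on $I_{t+1}=x'$ therefore gives the belief $\pi(x')$, and it further conditions $Y^1$ on the value of $Z_t$. The result is the law (B) for $x'$.

Fix a policy as in the theorem. We prove by backward induction on $t$ that its continuation at any time-$t$ history $x$ has $E^x$-expected cost $V_t(\pi(x),a(x))$. If the policy stops at $x$, as it must when $t=T$, this follows from Lemma 1 because its decision is minimizing.

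Let $t<T$. A waiting plan $\rho$ pays $c_t$ and then follows its own continuation at $I_{t+1}$, which is a plan at time $t+1$. Conditioning on $I_{t+1}$ and applying Lemma 1 at both times gives

$$\ell^\rho_{t,a(x)}(\pi(x))\ \ge\ E^x\big[c_t+V_{t+1}(\pi(I_{t+1}),a(I_{t+1}))\big].$$

By the induction hypothesis, equality holds for the plan that waits once and then follows our policy, with $x$ substituted. That plan therefore attains $G_t(\pi(x),a(x))$, which proves (4). If the policy waits at $x$, this plan is its continuation, and $G_t=V_t$ there because the blank is minimizing. This completes the induction.

Finally, the continuation of an arbitrary policy at $I_1$ is a plan. Its expected cost given $I_1$ is thus at least $V_1(\pi(I_1),0)$. Our policy attains this bound, so it is optimal. ∎

## References

[1] R. R. Tenney and N. R. Sandell, "Detection with distributed sensors," *IEEE Trans. Aerospace and Electronic Systems*, vol. 17, pp. 501–510, 1981.

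[2] A. Wald, *Sequential Analysis*. Wiley, 1947.

[3] K. J. Arrow, D. Blackwell and M. A. Girshick, "Bayes and minimax solutions of sequential decision problems," *Econometrica*, vol. 17, pp. 213–244, 1949.

[4] D. Teneketzis and Y.-C. Ho, "The decentralized Wald problem," *Information and Computation*, vol. 73, pp. 23–44, 1987.

[5] A. LaVigna, A. M. Makowski and J. S. Baras, "A continuous-time distributed version of Wald's sequential hypothesis testing problem," *Lecture Notes in Control and Information Sciences*, vol. 83, pp. 533–543, 1986.

[6] A. Nayyar and D. Teneketzis, "A sequential problem in decentralized detection with communication," arXiv:0910.5264, 2009.

[7] A. Nayyar and D. Teneketzis, "Decentralized detection with signaling," arXiv:1005.3062, 2010.

[8] A. Nayyar and D. Teneketzis, "Signaling in sensor networks for sequential detection," arXiv:1403.3126, 2014.

[9] A. Wald and J. Wolfowitz, "Bayes solutions of sequential decision problems," *Annals of Mathematical Statistics*, vol. 21, pp. 82–99, 1950.
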